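\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\Sfac}{S_{\mathrm{fac}}}
\newcommand{\Dfac}{\Delta_{\mathrm{fac}}}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Converse to the Factorization Entropy Inequality in Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much entropy can independent counting processes carry if their sum has prescribed entropy? Klich introduced the factorization entropy $\Sfac(P)$ of a probability polynomial $P$ and proved that it is at least the Shannon entropy $H(P)$. We prove the optimal bound in the opposite direction for all sufficiently large degrees $N$: if $H(P)$ is at most the entropy of the binomial law $\Bin(N,p)$, then $\Sfac(P)\le Nh(p)$, where $h$ is the binary entropy. Only binomial laws attain equality, and nothing is assumed about the factors.

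The same bound holds in every degree when $P$ is log-concave, in particular when it is real-rooted. For arbitrary $P$ of any degree, we also find the exact maximum of $\Sfac(P)-H(P)$ at fixed mean. The proofs use an integral formula for the interaction of two Bernoulli factors and a merging inequality for the entropy of a product of weighted chains.
\end{abstract}

\section{Introduction}

Let a count $X$ have generating polynomial $P$ of degree $N$. Writing $X$ as a sum of independent counts amounts to factoring $P$ into probability polynomials. Klich \cite{Klich} measured the randomness that such a decomposition can contain by
\[
\Sfac(P)=\max_{P=P_1\cdots P_m}\sum_jH(P_j),
\]
where $H$ is the Shannon entropy of the coefficients. His entropy dominance theorem \cite[Theorem~3.2]{Klich} gives
\begin{equation}
H(P)\le\Sfac(P).\label{eq:klich}
\end{equation}
The gap can be large: for $N$ fair coins the two sides have orders $\log N$ and $N$. We study the other side of this comparison.
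\begin{quote}
Given the degree and the entropy of the observed law, how large can its factorization entropy be?
\end{quote}

Extremal problems for the entropy of a sum go back to Shepp and Olkin \cite{SO}, who showed that the binomial law \emph{maximizes} entropy among sums of $N$ independent Bernoulli variables with a given mean. Hillion and Johnson \cite{HJ} proved their monotonicity conjecture. We fix the total entropy of the summands, and the binomial law becomes the \emph{minimizer}. This type of constraint appears in Mrs.~Gerber's lemma \cite{WZ} for addition modulo two. For two integer summands, Tao \cite{Tao} and Wang \cite{Wang} obtained lower bounds that are sharp in the limit of large entropy. Crmari\'c, Kova\v c and Shiraki \cite{CKS} found the sharp linear bound for two summands on a binary cube. Closest in method are Madiman, Wang and Woo \cite{MWW}, who used Sperner theory to close the gaps in the supports of summands with log-concave weights; see also \cite{MM}. Those comparisons keep the weights fixed. Here the weights and the number of summands are optimized as well.

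\paragraph{Physical motivation}
For free fermions in a Slater determinant state, the particle number in a region with $N$ modes is a sum of $N$ independent Bernoulli variables. Their total entropy is the entanglement entropy \cite{KL}, and $H(P)$ is called the number entropy. Bounds between the second R\'enyi versions of these quantities were derived in \cite{KUSF}. Theorem~\ref{thm:bern} gives, for every $N$, the optimal upper bound on the von Neumann entanglement entropy in terms of the Shannon number entropy.

\medskip
Define $\Phi_N$ by $\Phi_N(Nh(p))=H(\Bin(N,p))$, where $h$ is the binary entropy. We prove the following.
\begin{enumerate}[leftmargin=2em]
\item There is an absolute constant $N_0$ such that every probability polynomial of degree $N\ge N_0$ with $P(0)>0$ satisfies
\begin{equation}
\Phi_N\bigl(\Sfac(P)\bigr)\le H(P)\le\Sfac(P),\label{eq:main}
\end{equation}
with equality on the left exactly for binomial laws (Theorem~\ref{thm:main}).
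\item The same conclusion holds in every degree if $P$ is log-concave, or if $\Sfac(P)/N$ is below an absolute constant.
\item In every degree, a polynomial with mean $Np$ satisfies
\[
\Sfac(P)-H(P)\le Nh(p)-H(\Bin(N,p)),
\]
again with equality only for the binomial law (Theorem~\ref{thm:latent}).
\end{enumerate}
We do not compute $N_0$, and we do not prove \eqref{eq:main} for all polynomials of smaller degree.

Section~2 collects facts about binomial entropy. Section~3 treats real-rooted polynomials, and Section~4 derives the consequences for latent entropy and log-concave laws. Section~5 develops a way to simplify one factor at a time, which Section~6 uses to prove \eqref{eq:main}. Section~7 lists open problems.

\section{The binomial entropy profile}

We use the terminology of \cite{Klich}. A \emph{probability polynomial} has nonnegative coefficients and $P(1)=1$. Throughout, $P(0)>0$ and $N=\deg P\ge1$. A \emph{positive factorization} $F=(P_1,\dots,P_m)$ writes $P$ as a product of nonconstant probability polynomials, and $S(F)=\sum_jH(P_j)$. Thus $\Sfac(P)=\max_FS(F)\le N\log2$. The \emph{latent entropy} is $\Dfac(P)=\Sfac(P)-H(P)$. We call $P$ \emph{log-concave} if its $N+1$ coefficients are positive and their logarithms form a concave sequence.

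Logarithms are natural, $q=1-p$, $q_i=1-p_i$, and $h(p)=-p\log p-q\log q$. We write $B_p$ for a Bernoulli variable of mean $p$. Summands are always independent. By Newton's inequalities, if $f$ is the mass function of a sum of $N$ Bernoulli variables, then $f(k)/\binom Nk$ is log-concave on its support, which is an interval.

We need two inequalities of Hillion and Johnson \cite[Theorem~3.6 and equation (19), arXiv version]{HJ}. If $g$ is the mass function of a Bernoulli sum with all parameters at most $1/2$, and $f(k)=(g(k)+g(k-1))/2$, then
\begin{equation}
\sum_k(g(k)-g(k-1))\log f(k)\ge0,\qquad
\sum_k\frac{(g(k-1)-g(k))^3}{f(k)^2}\le0.\label{eq:HJ}
\end{equation}
The entropy of a Bernoulli sum is strictly concave in each parameter. The first inequality therefore makes it strictly increasing in each parameter on $[0,1/2]^N$.

\begin{definition}[Binomial profile]
Let $H_N(p)=H(\Bin(N,p))$. The strictly increasing function $\Phi_N$ on $[0,N\log2]$ is given by $\Phi_N(Nh(p))=H_N(p)$ for $0\le p\le1/2$.
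\end{definition}

With $\mu=Np$, the Gaussian and geometric maximum entropy bounds give
\begin{equation}
e^{2H_N(p)}\le2\pi e(1+\mu),\qquad H_N(p)\le(1+\mu)\log(1+\mu)-\mu\log\mu.\label{eq:maxent}
\end{equation}
By \cite[Corollary~1 with $m=2$]{ALY} and Stirling's formula, uniformly for $p$ in compact subsets of $(0,1)$,
\begin{equation}
H_N(p)=\frac12\log(2\pi eNpq)+\frac1N\Bigl(\frac13-\frac1{12pq}\Bigr)+O(N^{-2}).\label{eq:expansion}
\end{equation}

\begin{proposition}[Slope at small parameters]\label{prop:slope}
For $0<p\le1/16$ and $\mu=Np$,
\[
\frac1{4(1+\mu)}\le\frac{H_N'(p)}N\le\frac1\mu.
\]
Moreover, $\Phi_N'(s)\le2/s$ for $0<s\le Nh(1/16)$.
\end{proposition}

\begin{proof}
Let $K\sim\Bin(N,p)$, $U=K/\mu$ and $W=(N-K)/(Nq)$. If $f,g$ are the mass functions of $\Bin(N,p)$ and $\Bin(N-1,p)$, then $U=g(K-1)/f(K)$ and $W=g(K)/f(K)$. Hence
\[
H_N'(p)/N=\sum_k(g(k)-g(k-1))\log f(k)=\E U\log U-\E W\log W.
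\]
Here $\E U\log U\le\Var U=q/\mu$ and $0\le\E W\log W\le\Var W=p/(Nq)\le2/(15(1+\mu))$. The standard inequality $u\log u-u+1\ge3(u-1)^2/(2(u+2))$ and Cauchy--Schwarz give
\[
\E U\log U\ge\frac32\,\frac{(\Var U)^2}{\E(U-1)^2(U+2)}=\frac{3q}{2(3\mu+q-p)}\ge\frac{15}{32(1+\mu)}.
\]
Both bounds on $H_N'$ follow. The last assertion follows from $h(p)=ph'(p)-\log q\le2ph'(p)$.
\end{proof}

\section{The real-rooted sector}

\subsection{Interaction of two Bernoulli factors}

For $x,y>0$ put
\[
Q(p_1,p_2)=xq_1q_2+p_1q_2+q_1p_2+yp_1p_2,\qquad m(p_1,p_2)=\frac{p_1q_1p_2q_2}{Q(p_1,p_2)},\qquad\zeta=x+y-2.
\]

\begin{proposition}[Interaction formula]\label{prop:interaction}
For every Bernoulli sum $Y$, possibly constant, there is a nonzero positive measure $\nu$ on $\{x,y>0:xy<1\}$ such that, for all $p_1,p_2\in(0,1)$,
\[
M(p_1,p_2):=H(Y+B_{p_1})+H(Y+B_{p_2})-H(Y)-H(Y+B_{p_1}+B_{p_2})=\int m\,d\nu.
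\]
\end{proposition}

\begin{proof}
Shift $Y$ so that its mass function $g$ has support $\{0,\dots,n\}$. For small $\epsilon>0$, extend $g$ to a positive log-concave sequence on $\mathbb Z$ by $g(-j)=g(0)\epsilon^j$ and $g(n+j)=g(n)\epsilon^j$. We first work with this sequence, interpreting entropy as the sum of $\eta(u)=-u\log u$ over the entries.

The ratios $t_k=g(k-1)/g(k)$ are nondecreasing. Write $\langle\varphi\rangle=\sum_kg(k)\varphi(t_k)$ and $\ell_i(t)=q_i+p_it$. Let $Q_k$ be the value of $Q$ at $(x,y)=(1/t_{k+1},t_k)$. The masses of $Y+B_{p_i}$ are $g(k)\ell_i(t_k)$, and those of $Y+B_{p_1}+B_{p_2}$ are $g(k)Q_k$. Therefore
\begin{align*}
H(Y+B_{p_i})-H(Y)&=\langle\eta(\ell_i)-p_i\eta\rangle,\\
H(Y+B_{p_1}+B_{p_2})-H(Y)&=\sum_kg(k)\eta(Q_k)-\langle q_1q_2\log+p_1p_2\eta\rangle,
\end{align*}
and so
\begin{equation}
M=\bigl\langle\eta(\ell_1)+\eta(\ell_2)-(1-q_1q_2)\eta+q_1q_2\log\bigr\rangle-\sum_kg(k)\eta(Q_k).\label{eq:M}
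\end{equation}
Let $R_k=\{x>1/t_{k+1},\ y>t_k,\ xy<1\}$. On $xy=1$ we have $Q=\ell_1(y)\ell_2(y)/y$. Integration in $x$ and then in $y$ gives
\[
\iint_{R_k}m\,dx\,dy=\eta\Bigl(\frac{\ell_1(t_{k+1})\ell_2(t_{k+1})}{t_{k+1}}\Bigr)-\eta(Q_k)+U(t_{k+1})-U(t_k),
\]
where $U=p_1p_2\eta-p_2\eta(\ell_1)-p_1\eta(\ell_2)$. Multiply by $g(k)$, sum, and use $g(k)=g(k+1)t_{k+1}$. The result is \eqref{eq:M}, because
\[
t\,\eta(\ell_1\ell_2/t)+(t-1)U(t)=\eta(\ell_1)+\eta(\ell_2)-(1-q_1q_2)\eta(t)+q_1q_2\log t.
\]
The sets $R_k$ are empty unless $0\le k\le n$, and they increase as $\epsilon\downarrow0$. Monotone convergence proves the formula with $d\nu=\sum_{k=0}^ng(k)\mathbf 1_{R_k}\,dx\,dy$, where now $t_0=0$ and $t_{n+1}=\infty$.
\end{proof}

For $(p_1,p_2)$ in a compact subset of $(0,1)^2$, the derivatives of $m$ are bounded by constant multiples of $m(\frac12,\frac12)$, uniformly in $x,y$. We may thus differentiate under the integral.

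\subsection{Alignment and equalization}

\begin{proposition}[Alignment]\label{prop:align}
Let $p_1,\dots,p_N\in[0,1/2]$. For $J\subseteq\{1,\dots,N\}$, let $\mathsf H(J)$ be the entropy of the Bernoulli sum in which $p_i$ is replaced by $q_i$ for $i\in J$. Then $\mathsf H(J)\ge\mathsf H(\emptyset)$. The inequality is strict if both $J$ and $J^c$ contain an index with $0<p_i<1/2$.
\end{proposition}

\begin{proof}
Suppose $0<p_1,p_2<1/2$ and put $\theta=(q_1-p_1)(q_2-p_2)>0$. Let $\Sigma$ and $\Pi$ be the sum and product of $Q(p_1,p_2)$ and $Q(q_1,q_2)$. Let $\Sigma'$ and $\Pi'$ be those of $Q(p_1,q_2)$ and $Q(q_1,p_2)$. Expanding gives
\[
\Sigma=\tfrac12(x+y+2+\zeta\theta),\qquad\Sigma'=\Sigma-\zeta\theta,\qquad\Pi'=\Pi+(1-xy)\theta.
\]
Thus $\Sigma\Pi'-\Sigma'\Pi=\theta[(1-xy)\Sigma+\zeta\Pi]$. For $xy<1$ this is positive if $\zeta\ge0$. It is also positive if $\zeta<0$, since then
\[
|\zeta|\Pi\le\tfrac14|\zeta|\Sigma^2\le\tfrac18\bigl(4-(x+y)^2\bigr)\Sigma\le\tfrac12(1-xy)\Sigma.
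\]
Hence $\Sigma/\Pi>\Sigma'/\Pi'$, and integration gives
\[
M(p_1,p_2)+M(q_1,q_2)>M(p_1,q_2)+M(q_1,p_2).
\]
In terms of $\mathsf H$, for distinct $i,j\notin I$,
\[
\mathsf H(I\cup\{i\})+\mathsf H(I\cup\{j\})-\mathsf H(I)-\mathsf H(I\cup\{i,j\})
\]
is positive if $p_i,p_j\in(0,1/2)$. It vanishes otherwise. Telescoping over $i\in J$ and $j\in J^c$ yields $\mathsf H(J)+\mathsf H(J^c)\ge\mathsf H(\emptyset)+\mathsf H(\{1,\dots,N\})$, with the stated strictness. Finally, $\mathsf H(I)=\mathsf H(I^c)$ for every $I$, by reflection.
\end{proof}

\begin{proposition}[Equalization]\label{prop:equal}
Let $Y$ be a Bernoulli sum with all parameters at most $1/2$, and let $G(p_1,p_2)=H(Y+B_{p_1}+B_{p_2})$. If $0<p_1<p_2<1/2$, then
\[
\frac{\partial_1G}{h'(p_1)}<\frac{\partial_2G}{h'(p_2)}.
\]
\end{proposition}

\begin{proof}
With $g$ the mass function of $Y$, put
\[
\varrho_Y(p)=-pq\frac{d^2}{dp^2}H(Y+B_p)=pq\sum_k\frac{(g(k-1)-g(k))^2}{qg(k)+pg(k-1)}=1-\sum_k\frac{g(k)g(k-1)}{qg(k)+pg(k-1)}.
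\]
The last form is concave in $p$. The second inequality in \eqref{eq:HJ} says that $\varrho_Y'(1/2)\ge0$. Hence $\varrho_Y$ is nondecreasing on $(0,1/2]$. The same applies to $Z=Y+B_{p_1}$. Set $\Lambda=h'(p_1)-h'(p_2)=\int_{p_1}^{p_2}dp/(pq)$. Using also the first inequality in \eqref{eq:HJ}, we get
\begin{align}
\partial_2G&\ge\int_{p_2}^{1/2}\varrho_Z(p)\frac{dp}{pq}\ge h'(p_2)\varrho_Z(p_2),\label{eq:e1}\\
\partial_1G-\partial_2G&\le\Lambda\varrho_Y(p_2)-(\partial_1M-\partial_2M).\label{eq:e2}
\end{align}

We claim that, whenever $xy<1$,
\begin{equation}
\partial_1m-\partial_2m>-\Lambda p_2q_2\,\partial_2^2m.\label{eq:e3}
\end{equation}
Let $t=Q(p_1,1)/Q(p_1,0)$ and $\ell(p)=q+pt$, so that $Q(p_1,p)=Q(p_1,0)\ell(p)$. Differentiation gives
\[
-\frac{p_2q_2\,\partial_2^2m}m=\frac{2t}{\ell(p_2)^2},\qquad
\frac{\partial_1m-\partial_2m}m=(p_2-p_1)\Bigl(\frac1{p_1p_2}+\frac1{q_1q_2}-\frac\zeta{Q(p_1,p_2)}\Bigr).
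\]
The identity $(Q(p_1,1)-Q(p_1,0))^2-\zeta Q(p_1,p_1)=1-xy$ implies
\[
\frac\zeta{Q(p_1,p_2)}\le\frac{(t-1)^2}{\ell(p_1)\ell(p_2)}.
\]
Therefore $(\partial_1m-\partial_2m)/m\ge\int_{p_1}^{p_2}\omega(p)\,dp/(pq)$, where
\[
\omega(p)=\frac qp+\frac pq-\frac{pq(t-1)^2}{\ell(p)^2}=\frac{2t}{\ell(p)^2}+\frac{(q^2-p^2t)^2}{pq\,\ell(p)^2}.
\]
It remains to check that $\omega(p)>2t/\ell(p_2)^2$ for $p<p_2$. If $t>1$, this follows from the second form, since $\ell$ is increasing. If $t\le1$, then $\ell\ge(1+t)/2$ on $[0,1/2]$, and the first form gives
\[
\omega(p)>2-\Bigl(\frac{1-t}{1+t}\Bigr)^2\ge\frac{8t}{(1+t)^2}\ge\frac{2t}{\ell(p_2)^2}.
\]
This proves \eqref{eq:e3}.

Since $\varrho_Z(p_2)=\varrho_Y(p_2)+p_2q_2\partial_2^2M$, combining \eqref{eq:e1}--\eqref{eq:e3} gives
\[
\partial_1G-\partial_2G<\Lambda\varrho_Z(p_2)\le\Lambda\,\partial_2G/h'(p_2).
\]
This rearranges to the assertion.
\end{proof}

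\begin{theorem}[Bernoulli sums]\label{thm:bern}
Let $p_1,\dots,p_N\in[0,1]$ and $s=\sum_ih(p_i)>0$. Then
\[
H(B_{p_1}+\dots+B_{p_N})\ge\Phi_N(s),
\]
with equality if and only if $p_1=\dots=p_N$.
\end{theorem}

\begin{proof}
Minimize the left side over the compact set of points of $[0,1/2]^N$ with $\sum_ih(p_i)=s$. If $p_i<p_j$, move them toward each other while keeping $h(p_i)+h(p_j)$ fixed. This strictly lowers the entropy, by Proposition~\ref{prop:equal} and continuity at the endpoints. The constant vector is thus the only minimizer. Proposition~\ref{prop:align} extends the inequality and its equality case to $[0,1]^N$.
\end{proof}

Appending a zero parameter shows that $\Phi_{N+1}\le\Phi_N$ on $[0,N\log2]$.

\section{Latent entropy and the log-concave sector}

Let $F$ be a positive factorization of $P$, with summands $X_j$ of degrees $d_j$ and sum $X$. The $N$ numbers $u_{jk}=\Pr(X_j\ge k)$, $1\le k\le d_j$, lie in $(0,1)$. Define
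\[
V_j=\sum_kB_{u_{jk}},\qquad V=\sum_jV_j,\qquad T=\sum_{j,k}h(u_{jk}).
\]
The indicators of the events $\{X_j\ge k\}$ determine $X_j$, and any two of them have positive covariance. Hence $S(F)\le T$ and $\Var V\le\Var X$, both strictly if some $d_j\ge2$. Also $\E V_j=\E X_j$ and $\E(V_j-l)_+\le\sum_{k>l}u_{jk}=\E(X_j-l)_+$ for integers $l\ge0$. Replacing one summand at a time, we obtain
\begin{equation}
\E\varphi(X)\le\E\varphi(V)\quad\text{for concave }\varphi:\{0,\dots,N\}\to\mathbb R.\label{eq:cx}
\end{equation}
By the comparison of variances, \eqref{eq:cx} is strict if $\varphi$ is strictly concave and some $d_j\ge2$.

\begin{theorem}[Maximal latent entropy]\label{thm:latent}
Let $P$ have any degree $N\ge1$, and let $p=P'(1)/N$. Then
\[
\Dfac(P)\le Nh(p)-H_N(p),
\]
with equality if and only if $P(z)=(q+pz)^N$.
\end{theorem}

\begin{proof}
Let $f_j$ and $f$ be the mass functions of $V_j$ and $V$. Since $f_j(x)\ge\prod_{k\le x}u_{jk}\prod_{k>x}(1-u_{jk})$, we have $-\sum_j\E\log f_j(X_j)\le T$. Apply Gibbs' inequality conditionally on $X$, then \eqref{eq:cx} with $\varphi=\log f$, then Theorem~\ref{thm:bern}:
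\[
S(F)-H(P)=H(X_1,\dots,X_m\mid X)\le-\E\log\frac{\prod_jf_j(X_j)}{f(X)}\le T-H(V)\le T-\Phi_N(T).
\]
Concavity of $h$ gives $T\le Nh(p)$, so it suffices to show that $s-\Phi_N(s)$ is nondecreasing. For $K\sim\Bin(N,r)$ we have $Nh(r)-H_N(r)=\E\log\binom NK$. The derivative in $r$ is $N\E\log\frac{N-K'}{K'+1}$, where $K'\sim\Bin(N-1,r)$. It is nonnegative for $r\le1/2$, because $N-1-K'$ stochastically dominates $K'$.

Since $\log f$ is strictly concave, equality forces all $d_j=1$. Theorem~\ref{thm:bern} then makes all factors equal. Conversely, the linear factors of $(q+pz)^N$ attain the bound.
\end{proof}

\begin{example}[Fair coins]
Maximizing over the mean gives $\Dfac(P)\le N\log2-H_N(1/2)$. For $N=2$ this is $\frac12\log2$, so the example of two fair coins in \cite{Klich} is extremal in its degree.
\end{example}

\begin{proposition}[Log-concave sector]\label{prop:lc}
If $P$ is log-concave, then $H(P)\ge\Phi_N(\Sfac(P))$, and equality forces $P$ to be binomial.
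\end{proposition}

\begin{proof}
Let $g$ be the mass function of $X$. We use Yu's comparison of entropy and convex order \cite{Yu}. By \eqref{eq:cx}, Gibbs' inequality and Theorem~\ref{thm:bern},
\[
H(P)=-\E\log g(X)\ge-\E\log g(V)\ge H(V)\ge\Phi_N(T)\ge\Phi_N(S(F)).
\]
Equality requires $T=S(F)$, hence linear factors, and these must be equal by Theorem~\ref{thm:bern}.
\end{proof}

\section{Chain entropy}

The preceding proof needs $\log g$ to be concave. For general $P$, we replace $H(P)$ by a lower bound that depends only on the ordered lists of nonzero coefficients of the factors.

\begin{definition}[Arrays and chain entropy]
An \emph{array} $\cA=(\alpha_1,\dots,\alpha_m)$ is a list of probability vectors, called \emph{rows}, where $\alpha_j$ has $d_j+1$ entries, all positive. Rows with one entry are discarded. The \emph{size} of $\cA$ is $\sum_jd_j$, and $S(\cA)=\sum_jH(\alpha_j)$. The array is \emph{binary} if every $d_j=1$.

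Give $\Omega=\prod_j\{0,\dots,d_j\}$ the coordinatewise order and the product law $\alpha$. A positive function $a$ on $\Omega$ is \emph{admissible} if its sum over every chain is at most one. The \emph{chain entropy} is
\[
\cE(\cA)=\min_{a\text{ admissible}}\ -\sum_{x\in\Omega}\alpha(x)\log a(x).
\]
\end{definition}

This is K\"orner's entropy of the comparability graph of $\Omega$; see \cite{CKLMS,KK}. The duality in part (ii) below is a case of the one in \cite{CKLMS}, and the use of random chains goes back to Lubell \cite{Lubell}.

\begin{proposition}[Basic properties]\label{prop:basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If a strictly increasing map $\Omega\to\Omega'$ carries $\alpha$ to $\alpha'$, then $\cE(\cA)\le\cE(\cA')$. If the rows of $\cA$ list the nonzero coefficients of the factors in a positive factorization of $P$, then $\cE(\cA)\le H(P)$.
\item If $b(x)$ is the probability that a random chain contains $x$, then $\cE(\cA)\ge\sum_x\alpha(x)\log(b(x)/\alpha(x))$. For the minimizing $a$, some random chain satisfies $ab=\alpha$.
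\item If the product law of some of the rows is a mixture $\sum_c\omega_cg_c$ of laws supported on chains, then $\sum_c\omega_cH(g_c)\le\cE(\cA)$.
\item For a binary array, $\cE(\cA)$ is the entropy of the corresponding Bernoulli sum.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Admissible functions pull back under strictly increasing maps. Addition is such a map, and the chain entropy of a single row is its Shannon entropy.

(ii) We have $\sum ab\le1$, so $\sum\alpha\log(ab/\alpha)\le0$ by Jensen's inequality. At the minimum, the Karush--Kuhn--Tucker conditions give $\alpha(x)/a(x)=\sum_{c\ni x}\lambda_c$, with $\lambda_c\ge0$ supported on chains over which $a$ sums to one. Multiplying by $a(x)$ and summing gives $\sum_c\lambda_c=1$.

(iii) Fix the remaining coordinates $y$. Gibbs' inequality gives $H(g_c)\le-\sum_xg_c(x)\log a(x,y)$. Average over $c$ and $y$.

(iv) For independent Bernoulli variables, the conditional laws given sum $k$ and given sum $k+1$ admit a monotone coupling. This is the normalized matching property of a product of weighted two-point chains \cite{Harper,HK}, used for entropy in \cite{MWW}. Concatenating these couplings writes $\alpha$ as a mixture of laws on maximal chains, each a copy of the law of the sum. Apply (iii) and (i).
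\end{proof}

To \emph{merge} two adjacent entries of a row is to replace them by their sum. The next estimate holds whatever the other rows are. Its last step is a discrete form of Stam's inequality between Fisher information and entropy power \cite{Stam}.

\begin{theorem}[Merging inequality]\label{thm:merge}
There is a function $\kappa$ on $[0,\infty)$, with $\inf\kappa>0$ and $\kappa(L)\to\pi e$ as $L\to\infty$, with the following property. If $\cA'$ arises from $\cA$ by merging entries $u,u'$, and $L\ge\cE(\cA)$, then
\[
\cE(\cA)-\cE(\cA')\ge\kappa(L)\,e^{-2L}\frac{uu'}{u+u'}.
\]
\end{theorem}

\begin{proof}
Put $w=u+u'$, $r=u'/w$ and $\bar r=u/w$. Label the two states $0<1$ and the merged state $*$. Let $\tau$ denote the other coordinates. Take $a$, $b$ and $(\lambda_c)$ optimal for $\cA'$, as in Proposition~\ref{prop:basic}(ii).

If a chain $c$ visits the merged state, it does so in consecutive points $(*,\tau_1)<\dots<(*,\tau_K)$. Put
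\[
a_c=\sum_ka(*,\tau_k),\quad g_c(\tau_k)=\frac{a(*,\tau_k)}{a_c},\quad\omega_c=\frac{\lambda_ca_c}w,\quad F_k=\sum_{l\le k}g_c(\tau_l).
\]
Since $ab=\alpha'$, the mixture $\sum_c\omega_cg_c$ is the product law of the other rows. Proposition~\ref{prop:basic}(iii) gives $\sum_c\omega_cH(g_c)\le L$.

Choose a smooth $\phi$ on $[0,1]$ with $\phi'>0$ and $\int\phi^2=1$. Put $R=\max|\phi|$ and $\gamma=\int\log\phi'$, and let $0<\epsilon\le1/(8R)$. Given $c$, draw $i\in\{1,\dots,K\}$ with $\Pr(i\le k)=r+r\bar r\epsilon\phi(F_k)$ for $1\le k<K$. Replace the segment in the merged state by
\[
(0,\tau_1)<\dots<(0,\tau_i)<(1,\tau_i)<\dots<(1,\tau_K).
\]
This gives a random chain for $\cA$. Given $c$, it contains $(1,\tau_k)$ with probability at least $r(1+\bar r\epsilon\phi(F_k))$, and $(0,\tau_k)$ with probability at least $\bar r(1-r\epsilon\phi(F_{k-1}))$. The other inclusion probabilities are unchanged. Apply Proposition~\ref{prop:basic}(ii), and then Jensen's inequality to the average over the chains through each $(*,\tau)$:
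\[
\cE(\cA)-\cE(\cA')\ge w\sum_c\omega_c\sum_kg_c(\tau_k)\Bigl[r\log\bigl(1+\bar r\epsilon\phi(F_k)\bigr)+\bar r\log\bigl(1-r\epsilon\phi(F_{k-1})\bigr)\Bigr].
\]

Let $\Theta_c=\sum_kg_c(\tau_k)(\phi(F_k)-\phi(F_{k-1}))$. The Riemann sums $\sum_kg_c(\tau_k)\phi(F_k)^2$ and $\sum_kg_c(\tau_k)\phi(F_{k-1})^2$ are at most $1+2R\Theta_c$. Since $\log(1+z)\ge z-\frac12z^2(1+2|z|)$ for $|z|\le1/2$, the inner sum above is at least
\[
r\bar r\Bigl[\epsilon(1-2\epsilon R)\Theta_c-\tfrac12\epsilon^2(1+2\epsilon R)\Bigr].
\]
Two applications of Jensen's inequality give
\[
\log\Theta_c\ge\sum_kg_c(\tau_k)\log\bigl(\phi(F_k)-\phi(F_{k-1})\bigr)\ge\gamma-H(g_c),
\]
and a third gives $\sum_c\omega_c\Theta_c\ge e^{\gamma-L}$. Take $\epsilon=\theta e^{\gamma-L}$ with $\theta=\min\{1,e^{L-\gamma}/(8R)\}$. Then
\[
\cE(\cA)-\cE(\cA')\ge\theta\bigl(\tfrac12-3\epsilon R\bigr)e^{2\gamma}\cdot e^{-2L}\,wr\bar r.
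\]
For fixed $\phi$, the prefactor $\theta(\frac12-3\epsilon R)e^{2\gamma}$ is bounded away from zero on $L\ge0$ and tends to $e^{2\gamma}/2$. Let $\kappa(L)$ be its supremum over $\phi$. The number $\gamma$ is the differential entropy of a variable with quantile function $\phi$ and second moment one. Hence $e^{2\gamma}\le2\pi e$, and rescaled truncated Gaussians approach this value.
\end{proof}

\section{General probability polynomials}

\subsection{Small entropy per degree}

\begin{proposition}[Comparison at fixed mean]\label{prop:mean}
There is an absolute constant $C_1>0$ such that, if $u_1,\dots,u_N\in[0,1/2]$ have average $\bar u>0$ and $\delta=\sum_i(u_i-\bar u)^2$, then
\[
H\Bigl(\sum_iB_{u_i}\Bigr)\ge H_N(\bar u)-\frac{C_1\delta}{1+N\bar u}.
\]
\end{proposition}

\begin{proof}
Assume $N\ge2$ and put $\bar\mu=N\bar u$. Let $f$ be the mass function of the sum and $f_0$ that of $\Bin(N,\bar u)$. Below, $c$ and $C$ are positive absolute constants.

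We reach the constant vector by finitely many replacements of a pair $u<\bar u<u'$ by $\bar u$ and $u+u'-\bar u$. Each replacement changes the expectation of a function $\varphi$ by $\E\nabla^2\varphi(Y)$ times half the decrease of $\sum_iu_i^2$. Here $\nabla$ is the forward difference and $Y$ is the sum of the other $N-2$ variables. Thus
\[
\Bigl|\sum_k(f(k)-f_0(k))\varphi(k)\Bigr|\le\frac\delta2\max_Y|\E\nabla^2\varphi(Y)|.
\]
Each such $Y$ has parameters at most $1/2$, and $1+\E Y\ge(1+\bar\mu)/2$.

First let $\varphi$ be the indicator of a point. Fourier inversion and the bound $|\E e^{i\xi Y}|\le e^{-c\xi^2\E Y}$ on $[-\pi,\pi]$ give
\[
\|f-f_0\|_\infty\le C\delta(1+\bar\mu)^{-3/2}.
\]
Next let $\varphi=\log f_0$, for which $|\nabla^2\varphi(k)|\le\frac1{k+1}+\frac1{N-1-k}$. We have
\[
\E\frac1{Y+1}=\int_0^1\E z^Y\,dz\le\int_0^1e^{-(1-z)\E Y}dz\le\frac2{1+\E Y}.
\]
The same bound holds for $N-2-Y$, whose mean is at least $\E Y$. Hence
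\[
H_N(\bar u)-H(f)=\sum f\log\frac f{f_0}+\sum(f-f_0)\log f_0\le\sum f\log\frac f{f_0}+\frac{C\delta}{1+\bar\mu}.
\]
Let $\theta$ be the law on $\{\lfloor\bar\mu\rfloor,\lceil\bar\mu\rceil\}$ with mean $\bar\mu$. By Newton's inequalities, $\log(f/f_0)$ is concave on the support of $f$. Jensen's inequality gives
\[
\sum f\log\frac f{f_0}\le\sum\theta\log\frac f{f_0}\le\|f-f_0\|_\infty\sum_k\frac{\theta(k)}{f_0(k)}.
\]
The last sum is at most $C\sqrt{1+\bar\mu}$. For $\bar\mu\ge1$ this follows from Stirling's formula. For $\bar\mu<1$ it follows from $f_0(0)\ge1/4$ and $f_0(1)\ge\bar\mu/4=\theta(1)/4$.
\end{proof}

\begin{proposition}[Small entropy per degree]\label{prop:sparse}
There is an absolute constant $\sigma>0$ such that, for every $N$, each array of size at most $N$ with $0<S(\cA)\le\sigma N$ satisfies $\cE(\cA)\ge\Phi_N(S(\cA))$. The inequality is strict unless $\cA$ is binary.
\end{proposition}

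\begin{proof}
Take a counterexample to either assertion with as few rows as possible. Write $S=S(\cA)=Nh(p)$ with $p\le1/2$, and $\mu=Np$. Then $\cE(\cA)\le H_N(p)$. By Theorem~\ref{thm:merge} and \eqref{eq:maxent}, each step in any sequence of merges lowers $\cE$ by at least
\begin{equation}
\frac{c_1}{1+\mu}\,\frac{uu'}{u+u'},\label{eq:gain}
\end{equation}
where $c_1>0$ is absolute. Fix $\rho=\min\{1/4,\ c_1/(2C_1),\ 1/(16C_1)\}$. We take $\sigma\le\rho^2/8$, and decrease it further in the first case.

\emph{Case 1: some row has all entries below $1-\rho$.} Its entropy $s$ satisfies $\rho\le s\le\cE(\cA)\le H_N(p)$, by Proposition~\ref{prop:basic}(iii). By \eqref{eq:maxent}, $\mu$ is bounded below by a positive absolute constant. Since $S\ge\mu\log(1/p)$, the ratio $S/(1+\mu)$ exceeds any prescribed constant once $\sigma$ is small. In particular $s\le S/2$, by \eqref{eq:maxent}. Proposition~\ref{prop:slope} then gives
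\[
\Phi_N(S)-\Phi_N(S-s)\le4s/S.
\]

By the theorem of Gilbert and Moore \cite{GM}, the row has an order-preserving binary prefix code of mean length at most $s/\log2+2$. Its tree prescribes merges that reduce the row to one entry. If the $l$th merge joins $w_l\bar r_l$ and $w_lr_l$, where $\bar r_l=1-r_l$, then
\[
\sum_lw_l\le\frac s{\log2}+2,\qquad\sum_lw_lh(r_l)=s.
\]
The bound $\log(1/r)\le(1-r)/\sqrt r$ implies $h(r)\le\sqrt{2r(1-r)}$. By Cauchy--Schwarz,
\[
\sum_lw_lr_l\bar r_l\ge\frac{s^2}{2(s/\log2+2)}\ge\frac{\rho s}5.
\]
Deleting the row thus lowers $\cE$ by at least $c_1\rho s/(5(1+\mu))$. For small $\sigma$ this exceeds $4s/S$, and we obtain a counterexample with fewer rows.

\emph{Case 2: every row has an entry at least $1-\rho$.} List all the other entries as $u_1,\dots,u_N$, padding with zeros. Define $\bar u$ and $\delta$ as in Proposition~\ref{prop:mean}. Subadditivity of entropy gives $S\le\sum_ih(u_i)$, strictly unless $\cA$ is binary. Also $\sum_ih(u_i)\le Nh(\bar u)$ and $S\ge\sum_iu_i\log(1/u_i)\ge N\bar u$. Hence $p\le\bar u\le\sigma$.

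In each row, merge all entries to the left of the largest one, and likewise all entries to its right. Each merge preserves $\bar u$ and raises $\delta$ by $2uu'$. Since $u+u'\le\rho$, it lowers $\cE$ by at least $2C_1uu'/(1+N\bar u)$, by \eqref{eq:gain}.

The resulting rows have two or three entries. The polynomial of a row $(u,1-u-u',u')$ is negative at $-1$, so it has a real root on each side of $-1$. The row is therefore the law of $B_{1-r}+B_{r'}$ with $r,r'\le1/2$. Here $r\ge r(1-r')=u$, and similarly $r'\ge u'$. Apply Proposition~\ref{prop:basic}(i) and (iv), then Proposition~\ref{prop:align}, then monotonicity in the parameters. They show that the chain entropy of the merged array is at least the entropy of the Bernoulli sum whose parameters are its small entries.

Now apply Proposition~\ref{prop:mean} to that sum. The amounts by which the merges lowered $\cE$ cover the increase of $\delta$. So, with the original $\delta$,
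\[
\cE(\cA)\ge H_N(\bar u)-\frac{C_1\delta}{1+N\bar u}\ge H_N(p'),\qquad p'=\bar u-\frac{4C_1\delta}N.
\]
The second inequality is Proposition~\ref{prop:slope}; note that $p'\ge\bar u/2$ because $\delta\le\rho N\bar u$. By Taylor's formula and $\bar u\le\rho^2/8$,
\[
Nh(\bar u)-\sum_ih(u_i)\ge\delta\int_0^1\frac{(1-z)\,dz}{\bar u+\rho z}\ge\frac\delta{2\rho}\log\frac\rho{2\bar u}\ge4C_1\delta\log\frac2{\bar u}\ge Nh(\bar u)-Nh(p').
\]
Thus $Nh(p')\ge\sum_ih(u_i)\ge S$. It follows that $\cE(\cA)\ge\Phi_N(S)$, strictly unless $\cA$ is binary. This is again a contradiction.
\end{proof}

\subsection{Large degree}

\begin{proposition}[Arrays in large degree]\label{prop:large}
There is an absolute constant $N_0$ such that, for $N\ge N_0$, every array of size $1\le n\le N$ satisfies $\cE(\cA)\ge\Phi_N(S(\cA))$. The inequality is strict unless $\cA$ is binary.
\end{proposition}

\begin{proof}
For real $t\ge1$, define $\Phi_t$ on $[0,\lfloor t\rfloor\log2]$ by linear interpolation in $t$. To an array of size $n$ assign
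\[
t=\frac{4n+N}5,\qquad D(\cA)=\cE(\cA)-\Phi_t(S(\cA)).
\]
Then $n\le t\le N$. Also $t\ge N/5$, so asymptotic estimates remain available however small the array becomes.

Binary arrays have $D\ge0$, by Proposition~\ref{prop:basic}(iv) and Theorem~\ref{thm:bern}. As $\Phi_t\ge\Phi_N$, it suffices to prove $D>0$ for all other arrays. Suppose $\cA$ is not binary and $D(\cA)\le0$. We construct an array $\cA'$ of size between $1$ and $n$, with smaller $\sum_j(d_j-1)$ and with $D(\cA')<0$. Repeating this ends at a binary array, which is a contradiction.

Choose a row with at least three entries. Suppose first that it is $(u_0,u_1,u_2)$ with $u_1^2\ge4u_0u_2$. Replace it by its two Bernoulli factors. This preserves the size and strictly raises $S$. It does not raise $\cE$, by Proposition~\ref{prop:basic}(i). Hence $D(\cA')<0$.

Otherwise the row has two adjacent entries with sum $w\le3/4$. This is clear if it has four or more entries. If it has three and $u_1^2<4u_0u_2$, it holds because $\max(u_0,u_2)>1/4$. Write the two entries as $w\bar r$ and $wr$, with $\bar r=1-r$, and merge them. With $S=S(\cA)$, the new array has
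\[
t'=t-\tfrac45,\qquad S'=S-wh(r).
\]
Proposition~\ref{prop:sparse}, applied with $\lfloor t\rfloor$ in place of $N$, shows that $S>\sigma\lfloor t\rfloor$. For large $N$, both $x=S/t$ and $S'/t'$ therefore lie in $[\sigma/2,\log2]$. All errors below are uniform in the array.

Define $v$ by $v(h(p))=pq$. It is smooth on $(0,\log2]$, since $h$ is an analytic function of $(1-2p)^2$ with nonzero derivative. Its derivative $v'(h(p))=(q-p)/\log(q/p)$ is strictly increasing for $p\le1/2$. Thus $v$ is strictly convex, and $v(0)=0$. Consequently $v^*(x)=xv'(x)-v(x)$ is bounded below by a positive constant on $[\sigma/2,\log2]$. The tangent line at $x$ gives
\begin{equation}
v'(x)h(r)\le r\bar r+v^*(x).\label{eq:tangent}
\end{equation}

On the region $t\ge N/6$, $\sigma/3\le s/t\le\log2$, the function
\[
\Psi(t,s)=\frac12\log\bigl(2\pi e\,t\,v(s/t)\bigr)+\frac1t\Bigl(\frac13-\frac1{12v(s/t)}\Bigr)
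\]
has second derivatives $O(N^{-2})$. By \eqref{eq:expansion}, it differs from the interpolated $\Phi$ by $O(N^{-2})$ at $(t,S)$ and at $(t',S')$. Taylor expansion, \eqref{eq:tangent} and $w\le3/4$ give
\[
\Phi_t(S)-\Phi_{t'}(S')=\frac{v'(x)wh(r)-\frac45v^*(x)}{2tv(x)}+O(N^{-2})\le\frac{wr\bar r-v^*(x)/20}{2tv(x)}+O(N^{-2}).
\]
On the other hand, Theorem~\ref{thm:merge} applies with $L=\Phi_t(S)$, for which $e^{2L}=(1+o(1))2\pi e\,tv(x)\to\infty$. It yields
\[
\cE(\cA)-\cE(\cA')\ge\frac{wr\bar r-o(1)}{2tv(x)}.
\]
For $N$ larger than an absolute constant, these two estimates give $D(\cA')<D(\cA)\le0$.
\end{proof}

\begin{theorem}[Two-sided entropy inequality]\label{thm:main}
There are absolute constants $N_0$ and $\sigma>0$ with the following property. Let $P$ be a probability polynomial of degree $N\ge1$ with $P(0)>0$, and assume at least one of the conditions
\begin{enumerate}[label=(\alph*)]
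\item $N\ge N_0$;
\item $P$ is log-concave;
\item $\Sfac(P)\le\sigma N$.
\end{enumerate}
Then
\[
\Phi_N\bigl(\Sfac(P)\bigr)\le H(P)\le\Sfac(P).
\]
Equality holds on the left if and only if $P(z)=(1-p+pz)^N$ for some $0<p<1$. In particular, $H(P)\le H_N(p)$ implies $\Sfac(P)\le Nh(p)$.
\end{theorem}

\begin{proof}
The right inequality is Klich's bound \eqref{eq:klich}. Under (b), use Proposition~\ref{prop:lc}.

Under (a) or (c), take a factorization attaining $\Sfac(P)$, and let $\cA$ be its array of nonzero coefficients. Its size $n$ satisfies $1\le n\le N$. Proposition~\ref{prop:basic}(i), together with Proposition~\ref{prop:large} or~\ref{prop:sparse}, gives
\[
H(P)\ge\cE(\cA)\ge\Phi_N(\Sfac(P)).
\]
Equality forces $\cA$ to be binary. Pad its parameters with $N-n$ zeros and apply the equality case of Theorem~\ref{thm:bern}. It follows that $n=N$ and that all rows agree. All factors are then linear and equal.

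Conversely, $P=(q+pz)^N$ has $\Sfac(P)=Nh(p)$ by Theorem~\ref{thm:latent}, so equality holds. The last assertion follows because $\Phi_N$ is strictly increasing.
\end{proof}

\begin{remark}[Support size in place of degree]
Proposition~\ref{prop:large} does not involve the positions of the support points. Thus, for independent finitely supported real random variables,
\[
H\Bigl(\sum_jX_j\Bigr)\ge\Phi_N\Bigl(\sum_jH(X_j)\Bigr)
\quad\text{whenever}\quad N\ge\max\Bigl\{N_0,\ \sum_j(|\operatorname{supp}X_j|-1)\Bigr\}.
\]
\end{remark}

\section{Open problems}

\begin{enumerate}[leftmargin=2em]
\item Decide whether Theorem~\ref{thm:main} holds with $N_0=1$. A counterexample would have degree below $N_0$, would not be log-concave, and would satisfy $\Sfac(P)>\sigma N$.
\item Find the least value of $H(P)$ at given $S(F)$ when the degrees of the factors are prescribed and exceed one.
\item Decide whether the binomial law also minimizes entropy among sums of $N$ independent Bernoulli variables with a given variance. Since $v$ is convex, this would strengthen Theorem~\ref{thm:bern}.
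\end{enumerate}

\section{Conclusion}

Klich's inequality bounds the entropy of the latent processes from below by the entropy of their sum. Theorem~\ref{thm:main} gives the exact bound from above in all large degrees, and for log-concave laws in every degree. Theorem~\ref{thm:latent} gives the exact maximum of the difference at fixed mean, for all laws and degrees. In each case the only extremal decomposition consists of identical Bernoulli processes.

\end{document}
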